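# The Exact High-Dimensional Cost of Computing a Proximal from One Batch of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** HJ-Prox estimates a proximal from one batch of function values, taken at points chosen before any value is seen. We determine the best worst-case accuracy of all such methods as the dimension $n$ tends to infinity. For convex $L$-Lipschitz functions, time $t$, and $N=(1/s+o(1))^n$ samples with $0<s<1$, the optimal expected error tends to
$$tL\,\frac{\sqrt{s}}{(1+s)\sqrt{2-s}}.$$
We also find the exact limit for $\rho$-weakly convex functions with $t\rho<1$ that are either Lipschitz, or smooth with a known bound on the distance to the proximal. Explicit estimators attain these limits. In the convex Lipschitz case, error $\varepsilon tL$ for small fixed $\varepsilon$ costs about $(2\varepsilon^2)^{-n}$ samples. HJ-Prox needs $\exp(\Omega(n/\varepsilon^2))$ samples, however its smoothing parameter is preset.

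---

Osher, Heaton and Wu Fung [1] approximate the proximal of a blackbox function by a softmax average of Gaussian samples. Their method, HJ-Prox, has no inner optimization loop, so all of its function evaluations can run at once. They prove that the underlying ratio of expectations converges to the proximal for weakly convex functions that are Lipschitz or smooth. They also propose sampling as a way to ease the curse of dimensionality.

One could try to improve the method with another sampling law, other weights, or a bias correction. We ask how much all such changes can achieve while the evaluations remain a single batch. For both function classes in [1], we prove a lower bound and give an estimator that matches it in high dimensions, constant included. For convex Lipschitz functions, no batch of subexponential size asymptotically improves on half a subgradient step. Exponential batches do improve on it, along the curve above. HJ-Prox lies far from that curve.

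## Proximals from a Single Batch

A function $f\colon\mathbb R^n\to\mathbb R$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex, and *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. Throughout, $\rho\ge0$, $t>0$, and
$$\mu\triangleq 1-t\rho>0 .$$
The proximal $\operatorname{prox}_{tf}(x)$ is then the unique minimizer of $f(z)+\|z-x\|^2/(2t)$. For $\delta>0$, HJ-Prox draws independent $y^1,\dots,y^N\sim\mathcal N(x,\delta tI)$ and returns
$$\hat p_{\rm HJ}\triangleq\frac{\sum_i y^i\,e^{-f(y^i)/\delta}}{\sum_i e^{-f(y^i)/\delta}}.\tag{1}$$

**Definition 1 (Single-Batch Method).** A single-batch method picks $N$ points of $\mathbb R^n$, possibly at random, independently of $f$. It receives the values of $f$ at these points. It then outputs a measurable function $\hat p$ of the values and its random seed. For a class $\mathcal F$, set
$$\operatorname{Err}_{n,N}(\mathcal F)\triangleq\inf_{\text{methods}}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|\hat p-\operatorname{prox}_{tf}(x)\|.$$

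**Definition 2 (Function Classes).** Fix $L,R>0$. The class $\mathcal F_{\rm Lip}$ consists of the $\rho$-weakly convex, $L$-Lipschitz functions. For $\rho\le L$, the class $\mathcal F_{\rm sm}$ consists of the $\rho$-weakly convex, $L$-smooth functions with $\|\operatorname{prox}_{tf}(x)-x\|\le R$.

Replacing $f$ by $f(x+tL\,\cdot)/(tL^2)$ reduces $\mathcal F_{\rm Lip}$ to $x=0$ and $t=L=1$. Replacing $f$ by $tf(x+R\,\cdot)/R^2$ reduces $\mathcal F_{\rm sm}$ to $x=0$ and $t=R=1$, with smoothness constant $tL$. In both cases $\rho$ becomes $t\rho$, and the proximal lies in the closed unit ball $\mathbb B$. The next two sections and the proofs use this normalization.

## What a Batch Can See

Fix $s\in(0,1]$ and put $c\triangleq\sqrt{1-s^2}$. Call a finite set $Y$ an *$(s,\eta)$-net* if every $w\in2\mathbb B$ has a point $y\in Y$ with
$$\|y-w\|\le s\|w\|+\eta .\tag{2}$$
About $s^{-n}$ points suffice for such a net. Conversely, exponentially fewer points are likely to miss every direction within angle $\arcsin s$ of a random subspace of fixed dimension.

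Our hard functions differ only in this unseen region. Their proximals are the vertices of a regular simplex, and the main task is to make that simplex as large as the class permits.

## Two Estimators

A *subgradient* of $f$ at $y$ is a vector $g_y$ such that
$$f(z)\ge f(y)+\langle g_y,z-y\rangle-\tfrac\rho2\|z-y\|^2\quad\text{for all }z.$$
Suppose values and subgradients are known on a net $Y$. Lemma 2 approximates them within one batch of values.

For $\mathcal F_{\rm Lip}$, take $\alpha>0$ and set
$$\sigma\triangleq1+\rho\alpha,\qquad \beta\triangleq\frac{\rho+s^2/\alpha+\mu c^2}{\sigma}.$$
Form the model
$$M(z)\triangleq\max_{y\in Y}\Big[f(y)+\frac{2\langle g_y,z-y\rangle-\rho\|z-y\|^2+\alpha\|g_y\|^2}{2\sigma}\Big]-\frac\alpha2,$$
and return
$$m\triangleq\operatorname*{argmin}_{z\in\mathbb B}\ M(z)+\tfrac\beta2\|z\|^2.\tag{3}$$
We choose $\alpha$ to attain the minimum in (5) below.

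For $\mathcal F_{\rm sm}$, the gradient step
$$T(y)\triangleq y-\frac{2\,(y+\nabla f(y))}{2+L-\rho}$$
fixes the proximal and is $q$-Lipschitz, where $q=(L+\rho)/(2+L-\rho)<1$. Return
$$m\triangleq\operatorname*{argmin}_{z\in\mathbb B}\ \max_{y\in Y}\big[\|T(y)-z\|^2-q^2\|y-z\|^2\big]+q^2s^2\|z\|^2.\tag{4}$$

## Complexity Analysis

We return to the original units. The parameters $t,\rho,L,R$ stay fixed as $n\to\infty$. The batch size $N=N_n$ satisfies
$$N\ge2n+1,\qquad N^{-1/n}\to s\in(0,1].$$
Thus $s=1$ corresponds to subexponential batches.

**Theorem 1 (Lipschitz Functions).** *We have $\operatorname{Err}_{n,N}(\mathcal F_{\rm Lip})\to tL\,E_\mu(s)$, where*
$$E_\mu(s)^2\triangleq\min_{0\le\alpha\le s/(1+\mu s)}\ \frac{(1-\mu)\alpha^3+s^2(1-\mu\alpha)^2}{s^2+2\mu(1-s^2)\alpha}.\tag{5}$$
*If $t\rho\le1/2$, or if $s$ is sufficiently small in terms of $\mu$, then*
$$E_\mu(s)^2=\frac{s(1+s)}{(1+\mu s)^2\,(s+2\mu-\mu s^2)}.\tag{6}$$

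**Theorem 2 (Smooth Functions).** *With $q=t(L+\rho)/(2+tL-t\rho)$, we have*
$$\operatorname{Err}_{n,N}(\mathcal F_{\rm sm})\to\frac{R\,q\,s}{\sqrt{1-q^2+q^2s^2}}.$$

The next result shows how far (1) is from the optimum.

**Theorem 3 (HJ-Prox).** *Let $\rho=0$ and $s<1/2$. For every deterministic choice of $\delta=\delta_n>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_{\rm Lip}}\mathbb E\,\|\hat p_{\rm HJ}-\operatorname{prox}_{tf}(x)\|\ \ge\ \frac{tL}{4+4\sqrt{\ln(1/s)}}.$$

Noisy evaluations are a central use case in [1]. With exponential batches, additive noise does not change the optimal error.

**Corollary 1 (Noisy Samples).** *Suppose each evaluation is corrupted by i.i.d. additive noise of mean zero, whose law does not depend on $f$ and whose variance has a known bound $e^{o(n)}$. If $s<1$, the limits in Theorems 1 and 2 are unchanged.*

**Remark 1 (Sample Counts).** Consider convex Lipschitz functions and fix $\varepsilon\in(0,1/2)$. Since $E_1$ is strictly increasing, the least batch size giving error $\varepsilon tL$ satisfies $N^{1/n}\to1/s$, where $E_1(s)=\varepsilon$. This base is asymptotic to $1/(2\varepsilon^2)$ as $\varepsilon\to0$. For $\varepsilon<1/4$, Theorems 1 and 3 show that (1) needs
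$$\ln N\ge(1-o(1))\Big(\frac1{4\varepsilon}-1\Big)^2n.$$
For smooth functions and error $\varepsilon R$ with $0<\varepsilon<q$, the optimal base is $\frac q\varepsilon\sqrt{(1-\varepsilon^2)/(1-q^2)}$.

**Remark 2 (A Shortened Step).** For $\rho=0$ we have $\alpha=s/(1+s)$ and $\beta=1+s$. The ordinary cutting-plane model $\max_y[f(y)+\langle g_y,\cdot-y\rangle]$ then has the three properties of $M$ used in Step 1 of the proof of Theorem 1. Its proximal with time $t/(1+s)$ is therefore also asymptotically optimal. For $s=1$ and $Y=\{x\}$, this is the half step $x-\frac t2g_x$.

## Related Works

The bias of the ratio of expectations behind (1) is well understood. Bounds of order $\sqrt{n\delta}$ appear in [2, 3], and Contador, Pérez-Aros and Vilches [4] identify the sharp constant. For finite $N$ and convex Lipschitz $f$, a bound of Di, Chi and Wu Fung [5, Theorem 3.3] implies that $\exp(O(n/\varepsilon^2))$ samples give error $\varepsilon tL$ with high probability. They suggest that tighter sample bounds may be possible. Theorem 3 shows that an exponent of this order is necessary for the expected error of one call. One of its two test functions comes from [3, Example 3.1]. These works study one formula, whereas Theorems 1 and 2 optimize over all sampling rules and outputs.

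Nemirovski [6] initiated lower bounds for parallel convex optimization, and [7, 8, 9] developed them further. Those results bound the order of the number of rounds, chiefly for polynomial batches. That a net solves the problem in one exponentially large round is noted in [8]. We determine the exact one-round trade-off between these regimes. From this literature we borrow random rotations, and from Bubeck et al. [9] the idea of hiding part of a function under a "wall." Smoothing hard instances by infimal convolution follows [10].

Exact constants are known for sequential first-order minimization of smooth strongly convex functions [11, 12]. The value $qR$ at $s=1$ in Theorem 2 is their one-query constant. Rates for locating a minimizer from noisy passive samples in fixed dimension appear in [13].

The estimator (3) combines a proximal bundle step [14] with a sup-convolution, as in Lasry–Lions regularization [15]. The estimator (4) uses the familiar fact that one evaluation of a contraction confines its fixed point to a ball. The randomized differences in Lemma 2 adapt an idea of Lee, Sidford and Vempala [16].

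## Numerical Values

The table evaluates the limits in Theorems 1 and 2, in units of $tL$ for Lipschitz functions and $R$ for smooth functions.

| Batch size | Lipschitz, $\rho=0$ | Lipschitz, $t\rho=\frac12$ | Smooth, $\rho=0$, $tL=2$ |
|---|---|---|---|
| $2n+1\le N\le e^{o(n)}$ | 0.500 | 0.770 | 0.500 |
| $2^n$ | 0.385 | 0.591 | 0.277 |
| $10^n$ | 0.209 | 0.302 | 0.058 |
| $100^n$ | 0.070 | 0.100 | 0.006 |

## Conclusion

For convex Lipschitz functions in high dimensions, the cost of HJ-Prox can be reduced from $\exp(\Omega(n/\varepsilon^2))$ to about $(2\varepsilon^2)^{-n}$ samples, and no single-batch method has a smaller exponential base than the one in Remark 1. The results concern the worst-case accuracy of one call. They do not preclude fast outer algorithms that make many inaccurate calls, as in the experiments of [1], because those algorithms adapt between batches.

## Proofs

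We work in the normalized setting, so $\mu=1-\rho$. All $o(1)$ terms are uniform over the function class.

For the lower bounds, fix $k\ge2$ and orthonormal vectors $e_0,\dots,e_k$. Write $y=\sum_{i=0}^ky_ie_i+y_\perp$, with $y_\perp$ orthogonal to these vectors. For $a,b>0$, define
$$\Omega\triangleq\{y:\|y_\perp\|\ge s\|y\|\},\qquad p_j\triangleq ae_0+be_j\quad(1\le j\le k).$$

**Lemma 1.** *Let $s\in(0,1)$ and $n\ge k+2$, and let $\mathcal F$ be either class. Suppose $f_1,\dots,f_k\in\mathcal F$ agree on $\Omega$, and $\operatorname{prox}_{f_j}(0)=p_j$ for each $j$. Then*
$$\operatorname{Err}_{n,N}(\mathcal F)\ge b\sqrt{1-1/k}\,\big(1-2Nn^{(k+1)/2}s^{n-k-1}\big).$$

*Proof.* Let $g$ be a standard Gaussian vector, $d=k+1$, and $\lambda=(1-1/n)/s^2$. Apply Markov's inequality to $\exp\big(\frac\lambda2(s^2\|g\|^2-\|g_\perp\|^2)\big)$. This gives
$$\mathbb P(g\notin\Omega)\le(1-\lambda s^2)^{-d/2}(1+\lambda c^2)^{-(n-d)/2}\le2n^{d/2}s^{n-d},$$
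where we used $1+\lambda c^2\ge(1-1/n)/s^2$ and $(1-1/n)^{-(n-1)/2}\le\sqrt e$.

Run a method on $f_J\circ U$, where $J$ is a uniform index and $U$ is an independent Haar orthogonal matrix. The proximal is $U^\top p_J$. Since $\Omega$ is a cone containing $0$, all rotated queries $Uy^i$ lie in $\Omega$ with probability at least $1-2Nn^{d/2}s^{n-d}$. This event depends only on $U$ and the seed. On it, $z=U\hat p$ does not depend on $J$.

Let $\bar e=\frac1k\sum_{j=1}^ke_j$. The vectors $e_j-\bar e$ sum to zero and have norm $\sqrt{1-1/k}$. Therefore
$$\frac1k\sum_j\|p_j-z\|\ge\frac1k\sum_j\frac{\langle p_j-z,e_j-\bar e\rangle}{\sqrt{1-1/k}}=b\sqrt{1-1/k}.$$
The worst-case error is at least the average error. ∎

**Lemma 2.** *Fix $s\in(0,1)$. For either class, one batch of $n^{O(1)}s^{-n}$ evaluations produces an $(s,o(1))$-net $Y\subset3\mathbb B$. With probability $1-o(1)$, it also produces values and subgradients at all points of $Y$ with error $o(1)$. This remains true if each evaluation is perturbed by at most $n^{-5}$. For $s=1$, the same holds with $2n+1$ evaluations.*

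*Proof.* Rogers [17] proved that, for $n\ge9$ and $s<1$, at most $Cn^{5/2}s^{-n}$ balls of radius $s$ suffice to cover $\mathbb B$, with $C$ absolute. By projection, their set of centers $\mathcal C$ may be taken in $\mathbb B$. Then $Y_0=\bigcup_{i=1}^{2n}\frac in\mathcal C$ is an $(s,1/n)$-net. For $s=1$, take $Y_0=\{0\}$.

For each $y^0\in Y_0$, draw $J$ independent uniform points $y\in y^0+[0,1/n]^n$, where $J=n$ if $s<1$ and $J=1$ if $s=1$. Evaluate $f$ at $y$ and at its $2n$ coordinate shifts by $\pm h$, with $h=n^{-3}$. Let $d_i^+(y)$ and $d_i^-(y)$ be the forward and backward difference quotients.

Every subgradient $g$ at $y$ satisfies $d_i^--h/2\le g_i\le d_i^++h/2$. Hence the vector of central differences is within $\Gamma(y)/2$ of $g$, where
$$\Gamma(y)\triangleq\sum_i\big(d_i^+(y)-d_i^-(y)+h\big)\ge0.$$
For each $y^0$, keep the draw with the smallest $\Gamma$. The retained points form an $(s,n^{-1}+n^{-1/2})$-net.

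In the smooth case, $\Gamma\le n(L+1)h$ always. In the Lipschitz case, $|d_i^+|\le1$, and $d_i^-$ is $d_i^+$ translated by $h$ in coordinate $i$. Integrating over that coordinate gives $\mathbb E[d_i^+-d_i^-]\le2hn$, so $\mathbb E\,\Gamma\le3/n$. By Markov's inequality and a union bound, all retained points have $\Gamma\le6n^{-1/2}$, except with probability at most $|Y_0|(2\sqrt n)^{-J}=o(1)$.

Perturbing the values by $n^{-5}$ changes each quotient by at most $2n^{-2}$ and $\Gamma$ by at most $4/n$. The conclusion is unaffected. ∎

The upper and lower bounds in Theorem 1 rest on the same identity. Define
$$Q_p(y)\triangleq-\langle p,y-p\rangle-\tfrac\rho2\|y-p\|^2=(1-\tfrac\rho2)\|p\|^2-\mu\langle p,y\rangle-\tfrac\rho2\|y\|^2$$
and
$$A(\alpha)\triangleq\frac{s^2(1-\mu\alpha)^2}{\alpha}-\alpha,\qquad D(\alpha)\triangleq\frac{s^2}\alpha+2\mu c^2,\qquad\alpha_0\triangleq\frac{s}{1+\mu s}.$$
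Then $A\ge0$ on $(0,\alpha_0]$ and $A(\alpha_0)=0$. For $\alpha>0$, the ratio in (5) equals $(\alpha\sigma+A)/D$. That ratio is positive on $[0,\alpha_0]$, and at $\alpha=0$ it has value $1$ and negative derivative. Hence its minimizers are positive and $0<E_\mu(s)<1$.

**Lemma 3.** *Let $\alpha>0$ and $m,p,y\in\mathbb R^n$, and put $w=(m-\alpha\mu p)/\sigma$. Then*
$$\begin{aligned}\sigma\Big[\alpha+\frac{\|y-m\|^2}{\alpha}-2Q_p(y)\Big]={}&\alpha\sigma+A\|p\|^2+\sigma\beta\big(\|m\|^2-\|p\|^2\big)-\mu c^2\|p-m\|^2\\&+\frac{\sigma^2}{\alpha}\big(\|y-w\|^2-s^2\|w\|^2\big).\end{aligned}\tag{7}$$

*Proof.* Completing the square in $y$, the left side equals
$$\alpha\sigma-\sigma(2-\rho)\|p\|^2+\frac\sigma\alpha\|m\|^2-\frac{c^2}\alpha\|m-\alpha\mu p\|^2+\frac{\sigma^2}\alpha\big(\|y-w\|^2-s^2\|w\|^2\big).$$
Expand the fourth term using $2\langle m,p\rangle=\|m\|^2+\|p\|^2-\|p-m\|^2$. The coefficient of $\|p-m\|^2$ is $-\mu c^2$. That of $\|m\|^2$ is $(\sigma-c^2)/\alpha+\mu c^2=\sigma\beta$. That of $\|p\|^2$ is
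$$-\sigma(2-\rho)+\mu c^2-\alpha\mu^2c^2=-1-\mu s^2-(1-\mu^2s^2)\alpha=A-\sigma\beta.\qquad∎$$

**A common reduction.** The limits claimed in Theorems 1 and 2 are continuous in $s\in(0,1]$. It therefore suffices to prove two statements for each class.

- **(U)** For $s\in(0,1]$ and exact data on an $(s,\eta)$-net with $\eta\le1$, the estimator's squared error is at most the square of the claimed limit plus $O(\eta)$, uniformly in $n$.
- **(L)** For $s\in(0,1)$, $k\ge2$ and $n\ge k+2$, there are functions as in Lemma 1 with $b$ equal to the claimed limit.

Indeed, for the lower bound, apply (L) and Lemma 1 with some $s'<s$. Let $n\to\infty$, then $k\to\infty$, then $s'\uparrow s$.

For the upper bound, use Lemma 2 with $s'\in(s,1)$, or with $s'=1$ if $s=1$. The batch fits the budget for large $n$. Using approximate data changes the objective in (3) or (4) by $o(1)$ uniformly on $\mathbb B$, because the points $y$, $g_y$ and $T(y)$ are bounded independently of $n$. The exact objective is strongly convex with modulus independent of $n$, so its minimizer moves by $o(1)$. On the failure event, the error is at most $2$. Apply (U), and let $s'\downarrow s$ if $s<1$.

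### Proof of Theorem 1 (Lipschitz Functions)

We first prove (U) (Step 1). For (L), we choose the simplex (Step 2), define the functions (Step 3), and show that they agree on $\Omega$ (Steps 4 and 5). Finally we derive (6) (Step 6).

**Step 1.** Maximizing a concave quadratic in $v$ shows that
$$M(z)=\max_{y\in Y}\max_{v\in\mathbb R^n}\Big[f(y)+\langle g_y,z+v-y\rangle-\frac\rho2\|z+v-y\|^2-\frac{\|v\|^2}{2\alpha}\Big]-\frac\alpha2 .$$
The model has three properties.

1. $M\le f$. The first three terms in the bracket sum to at most $f(z+v)\le f(z)+\|v\|$, and $\|v\|\le\frac\alpha2+\frac{\|v\|^2}{2\alpha}$.
2. $M(z)\ge f(y)-\frac\alpha2-\frac{\|y-z\|^2}{2\alpha}$ for all $y\in Y$. To see this, take $v=y-z$.
3. $M+\frac\rho{2\sigma}\|\cdot\|^2$ is convex. By the original definition of $M$, it is a maximum of affine functions.

Let $p=\operatorname{prox}_f(0)\in\mathbb B$. By property 3, the objective in (3) is strongly convex with modulus $\beta-\rho/\sigma=(s^2/\alpha+\mu c^2)/\sigma$. Together with property 1, this gives
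$$2\sigma\big(f(p)-M(m)\big)\ge\sigma\beta\big(\|m\|^2-\|p\|^2\big)+\Big(\frac{s^2}\alpha+\mu c^2\Big)\|p-m\|^2.$$
Since $-p$ is a subgradient at $p$, we have $f(y)\ge f(p)+Q_p(y)$. Property 2 then gives, for every $y\in Y$,
$$2\big(f(p)-M(m)\big)\le\alpha+\frac{\|y-m\|^2}\alpha-2Q_p(y).$$
Combining the two inequalities with (7) yields
$$D\,\|p-m\|^2\le\alpha\sigma+A\|p\|^2+\frac{\sigma^2}\alpha\big(\|y-w\|^2-s^2\|w\|^2\big).$$
Here $A\ge0$, $\|p\|\le1$ and $\|w\|\le2$. Choose $y$ by (2). The last parenthesis is then at most $5\eta$, so $\|p-m\|^2\le E_\mu(s)^2+O(\eta)$.

**Step 2.** Now let $s<1$ and $b=E_\mu(s)$, and let $\alpha$ vary. For $\alpha>0$ and $P\in[b^2,1]$, put
$$K(\alpha,P)\triangleq\alpha+\rho\alpha^2+A(\alpha)P-b^2D(\alpha).$$
We claim that some $P$ satisfies
$$K(\alpha,P)\ge0\quad\text{for all }\alpha>0.\tag{8}$$

The function $K$ is affine in $P$. It is convex in $\alpha$, since the coefficient of $1/\alpha$ is $s^2(P-b^2)\ge0$. By the minimax theorem for continuous convex–concave functions with one compact domain, $\max_P\inf_\alpha K=\inf_\alpha\max_PK$.

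For $\alpha\le\alpha_0$, the definition of $b$ gives $K(\alpha,1)\ge0$. For $\alpha\ge\alpha_0$, observe that
$$\frac{K(\alpha,b^2)}\alpha=1+\rho\alpha-b^2(1-\mu^2s^2)-\frac{2\mu b^2}\alpha$$
is increasing, and $K(\alpha_0,b^2)=K(\alpha_0,1)\ge0$. Thus $\max_PK\ge0$ for every $\alpha$, which proves (8).

As $\alpha\to0$, we have $K(\alpha,b^2)\to-2\mu b^2<0$. Hence the $P$ in (8) exceeds $b^2$. Set $a=\sqrt{P-b^2}>0$, so that $\|p_j\|^2=P\le1$.

**Step 3.** Call a function *admissible* if it is $1$-Lipschitz, $\rho$-weakly convex, and nonpositive at $p_1,\dots,p_k$. Let $W$ be the pointwise supremum of all admissible functions. It is finite and admissible. Since the zero function is admissible, $W\ge0$. Define
$$f_j\triangleq\max\{W,Q_{p_j}\}.$$
Wherever $Q_{p_j}\ge0$, we have $\|\nabla Q_{p_j}\|^2=P-2\rho Q_{p_j}\le1$. So $\max\{0,Q_{p_j}\}$ is $1$-Lipschitz, and $f_j\in\mathcal F_{\rm Lip}$. Moreover,
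$$f_j(y)+\tfrac12\|y\|^2\ge Q_{p_j}(y)+\tfrac12\|y\|^2=\tfrac12P+\tfrac\mu2\|y-p_j\|^2,$$
with equality at $y=p_j$. Hence $\operatorname{prox}_{f_j}(0)=p_j$. It remains to show that $W\ge Q_{p_j}$ on $\Omega$.

**Step 4.** Fix $y\in\Omega$. Write $y=y'+y^+$, where $y^+=\sum_{i=1}^k\max\{y_i,0\}e_i$, and now let $m=ae_0$. Then $y'\in\Omega$, $y'_i\le0$ for $1\le i\le k$, and $y^+$ is orthogonal to both $y'$ and $m$.

Since $m\notin\Omega$, the distance $d=\|y'-m\|$ is positive. By the intermediate value theorem, there is $\alpha>0$ with
$$\frac{d^2}{\alpha^2}+\frac{\rho^2b^2}{\sigma^2}=1,\qquad\sigma=1+\rho\alpha.\tag{9}$$

Apply (7) to $m$, $p_j$ and $y'$. The point $w$ lies in the span of $e_0,\dots,e_k$. Since $y'\in\Omega$, we have $\langle y',w\rangle\le c\|y'\|\|w\|$, which implies $\|y'-w\|\ge s\|w\|$. Also $\|p_j\|^2-\|m\|^2=\|p_j-m\|^2=b^2$. The right side of (7) is therefore at least $K(\alpha,P)-\rho b^2\ge-\rho b^2$. Consequently,
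$$Q_{p_j}(y')\le\frac\alpha2+\frac{d^2}{2\alpha}+\frac{\rho b^2}{2\sigma}=\alpha+\frac{\rho b^2}{2\sigma^2},$$
where the equality uses (9). Since $Q_{p_j}(y)=Q_{p_j}(y')-\mu b\max\{y_j,0\}-\frac\rho2\|y^+\|^2$, we obtain
$$Q_{p_j}(y)\le\alpha+\frac{\rho b^2}{2\sigma^2}-\frac\rho2\|y^+\|^2.\tag{10}$$

**Step 5.** We exhibit an admissible $h$ for which $h(y)$ is at least the right side of (10).

If $\rho=0$, then $\alpha=d$. Take $h(z)=\langle y'-m,z-m\rangle/d$. Then $h(p_i)=by_i'/d\le0$ and $h(y)=d$, as required.

If $\rho>0$, let $\psi$ be the Huber function, equal to $\frac\rho2\|v\|^2$ for $\|v\|\le1/\rho$ and to $\|v\|-\frac1{2\rho}$ otherwise. It is $1$-Lipschitz and $\rho$-smooth, and
$$\|v\|-\tfrac1{2\rho}\le\psi(v)\le\tfrac\rho2\|v\|^2\quad\text{for all }v.$$
Set
$$z_0=y'+\frac{y'-m}{\rho\alpha},\qquad h(z)=\frac{2\sigma-1}{2\rho}-\psi(z-z_0).$$
The vector $z_0-m=\sigma(y'-m)/(\rho\alpha)$ has nonpositive components along $e_1,\dots,e_k$. By (9),
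$$\|p_i-z_0\|^2\ge\frac{\sigma^2d^2}{\rho^2\alpha^2}+b^2=\frac{\sigma^2}{\rho^2}.$$
Hence $h(p_i)\le0$ for all $i$, and $h$ is admissible. Since $\|y-z_0\|^2=d^2/(\rho\alpha)^2+\|y^+\|^2$, we also have
$$h(y)\ge\alpha+\frac{1-d^2/\alpha^2}{2\rho}-\frac\rho2\|y^+\|^2.$$
By (9), this is the right side of (10). Thus every $f_j$ equals $W$ on $\Omega$, which proves (L).

**Step 6.** Write the ratio in (5) as $F/G$. On $[0,\alpha_0]$, $F$ is convex and $G$ is positive and affine, so $F'G-FG'$ is nondecreasing. The minimum is therefore attained at $\alpha_0$ whenever $F'G\le FG'$ there. At $\alpha_0$,
$$F=\frac{\alpha_0^2(1+s)}{1+\mu s},\quad F'=\frac{\alpha_0s(3-5\mu-2\mu^2s)}{1+\mu s},\quad G=\alpha_0(s+2\mu-\mu s^2),\quad G'=2\mu c^2.$$
The condition becomes
$$s\,(3-5\mu-2\mu^2s)(s+2\mu-\mu s^2)\le2\mu(1+s)(1-s^2).$$
It holds for small $s$. If $\mu\ge1/2$, it holds for all $s\in(0,1]$, because $3-5\mu-2\mu^2s\le(1-s)/2$ and $0<s+2\mu-\mu s^2\le2\mu(1+s)$. Evaluating $F/G$ at $\alpha_0$ gives (6). ∎

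### Proof of Theorem 2 (Smooth Functions)

We prove (U) (Step 1), build hard functions from Moreau envelopes (Step 2), and show that they agree on $\Omega$ (Step 3).

**Step 1.** Let $\Phi$ be the objective in (4), and let $p$ be the proximal. The function $\Phi-(1-q^2c^2)\|\cdot\|^2$ is a maximum of affine functions. Since $T$ is $q$-Lipschitz and fixes $p$, we have $\Phi(p)\le q^2s^2$. Applying (2) with $w=m$ gives
$$\Phi(m)\ge q^2s^2\|m\|^2-q^2(s\|m\|+\eta)^2\ge-3\eta.$$
By strong convexity,
$$(1-q^2c^2)\|p-m\|^2\le\Phi(p)-\Phi(m)\le q^2s^2+3\eta.$$
This is (U).

**Step 2.** Set
$$r=\frac{\mu}{L+\rho},\qquad b=\frac{qs}{\sqrt{1-q^2c^2}},\qquad a=\sqrt{1-b^2}.$$
Then $q=1/(1+2r)$ and $s^2a^2=4r(1+r)b^2$. Define
$$\ell_j(z)=1+r-\langle p_j,z\rangle,\qquad\nu(z)=c\|z_\perp\|-s\langle z,e_0\rangle,$$
$$W(z)=\max_i\ell_i(z)+\frac{sa}{2r}\Big(\nu(z)+sa\big(r+\tfrac12\big)\Big).$$
The function $\nu$ is sublinear, $1$-Lipschitz, and nonnegative on $\Omega$. Let $h_j=\max\{W,\ell_j\}$, which is convex, and set
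$$u_j(y)=\min_z\Big[h_j(z)+\frac{\|z-y\|^2}{2r}\Big],\qquad f_j=\mu u_j-\frac\rho2\|\cdot\|^2.$$
The Moreau envelope $u_j$ is convex and $1/r$-smooth. Since $\mu/r=L+\rho$ and $\rho\le L$, the function $f_j$ is $\rho$-weakly convex and $L$-smooth.

At $z^j=(1+r)p_j$ we have $\ell_j(z^j)=0$ and
$$W(z^j)=(1+r)b^2-\frac{s^2a^2}{4r}=0.$$
Thus $\ell_j$ supports $h_j$ at $z^j$, so $-p_j\in\partial h_j(z^j)$. Since $z^j-rp_j=p_j$, it follows that $\nabla u_j(p_j)=-p_j$. Hence $\nabla f_j(p_j)=-p_j$ and $\operatorname{prox}_{f_j}(0)=p_j$. As $\|p_j\|=1$, we have $f_j\in\mathcal F_{\rm sm}$.

**Step 3.** Let $y\in\Omega$ and $z=\operatorname{prox}_{rW}(y)$. The optimality condition reads
$$y=z-r\bar p+\tfrac{sa}2\,g,$$
for some $\bar p\in\operatorname{conv}\{p_1,\dots,p_k\}$ and $g\in\partial\nu(z)$. We have $\nu(-\bar p)=sa$ and $\nu(g)\le\|g\|\le1$. Sublinearity gives
$$0\le\nu(y)\le\nu(z)+sa\big(r+\tfrac12\big).$$
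Hence $W(z)\ge\ell_j(z)$, that is, $h_j(z)=W(z)$. Since $h_j\ge W$ everywhere, it follows that $u_j(y)=W(z)+\|z-y\|^2/(2r)$. This value does not depend on $j$, which proves (L). ∎

### Proof of Theorem 3 (HJ-Prox)

The normalization preserves the form of (1), with $\delta$ rescaled. Let $\varepsilon$ be the worst-case expected error, and put $\lambda=\sqrt{n\delta}$ and $\ell=\sqrt{2(\ln N)/n}$. One function rules out small $\lambda$ (Step 1), and another rules out large $\lambda$ (Step 2). We then combine the two bounds (Step 3).

**Step 1.** For $f(y)=-y_1$, the proximal has first coordinate $1$. The first coordinate of (1) is at most $\max_iy_1^i$, whose mean is at most $\sqrt{2\delta\ln N}$. Hence $\varepsilon\ge1-\lambda\ell$.

**Step 2.** For $f(y)=n^{-1/2}\sum_l\max\{y_l,0\}$, the proximal is $0$. Let $\omega_i=e^{-f(y^i)/\delta}\le1$, $S=\sum_i\omega_i$, and $\theta_i=\omega_i/S$. Gaussian integration by parts gives
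$$\mathbb E\,\hat p_{\rm HJ}=-\sum_i\mathbb E\big[\theta_i(1-\theta_i)\nabla f(y^i)\big].$$
Project onto $-n^{-1/2}(1,\dots,1)$. By symmetry among the samples and among the coordinates,
$$\varepsilon\ge N(N-1)\,\mathbb E\big[\omega_1\omega_2\mathbf 1_{\{y_1^1>0\}}\,S^{-2}\big].$$

Let $Z=\mathbb E\,\omega_1$. Since $f$ vanishes on an orthant, $Z\ge2^{-n}$. As $s<1/2$, we get $NZ\to\infty$ uniformly in $\delta$. Independence of the coordinates gives
$$\mathbb E\big[\omega_1\mathbf 1_{\{y^1_1>0\}}\big]=\frac{ZI}{1/2+I}\ge ZI,\qquad I\triangleq\frac1{\sqrt{2\pi}}\int_0^\infty e^{-v/\lambda-v^2/2}\,dv\le\frac12.$$
The standard Mills ratio bound $\int_0^\infty e^{-\tau v-v^2/2}dv\ge2/(\tau+\sqrt{\tau^2+4})\ge1/(1+\tau)$, valid for $\tau\ge0$, shows that $I\ge\lambda/(\sqrt{2\pi}(1+\lambda))$.

Now use $S\le2+\sum_{i\ge3}\omega_i$, independence of the samples, and Jensen's inequality:
$$\varepsilon\ge\frac{N(N-1)Z^2I}{(2+NZ)^2}\ge\frac{\lambda}{C_n(1+\lambda)},\qquad C_n\to\sqrt{2\pi}.$$

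**Step 3.** Use Step 1 if $\lambda\le C_n/(1+C_n\ell)$, and Step 2 otherwise. In both cases $\varepsilon\ge1/(1+C_n+C_n\ell)$. The claim follows because $\ell\to\sqrt{2\ln(1/s)}$, $1+\sqrt{2\pi}<4$, and $2\sqrt\pi<4$. ∎

### Proof of Corollary 1 (Noisy Samples)

A method with exact values can add the noise itself, so the lower bounds persist.

For the upper bounds, let $v_n\ge1$ be a variance bound of size $e^{o(n)}$. Replace each evaluation in Lemma 2 by the median of $n^2$ averages, each over $\lceil4n^{10}v_n\rceil$ repetitions. By Chebyshev's inequality, each average is within $n^{-5}$ of the true value with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability at most $e^{-n^2/8}$. A union bound covers all $e^{O(n)}$ points, so Lemma 2 applies with probability $1-o(1)$. The batch grows by a factor $e^{o(n)}$, which the choice $s'>s$ in the common reduction absorbs. ∎
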